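\documentclass[journal]{IEEEtran} \onecolumn
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}

\renewcommand{\a}{\bm a} \renewcommand{\b}{\bm b} \renewcommand{\P}{\bm P}
\newcommand{\f}{\bm f} \newcommand{\g}{\bm g} \newcommand{\h}{\bm h}
\newcommand{\p}{\bm p} \newcommand{\uu}{\bm u} \newcommand{\vv}{\bm v}
\newcommand{\w}{\bm w} \newcommand{\x}{\bm x} \newcommand{\y}{\bm y}
\newcommand{\z}{\bm z} \newcommand{\A}{\bm A} \newcommand{\B}{\bm B}
\newcommand{\D}{\bm D} \newcommand{\F}{\bm F} \newcommand{\G}{\bm G}
\newcommand{\HH}{\bm H} \newcommand{\I}{\bm I} \newcommand{\M}{\bm M}
\newcommand{\Q}{\bm Q} \newcommand{\R}{\bm R} \newcommand{\U}{\bm U}
\newcommand{\V}{\bm V} \newcommand{\W}{\bm W} \newcommand{\X}{\bm X}
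\newcommand{\Y}{\bm Y} \newcommand{\bphi}{\bm\phi} \newcommand{\Del}{\bm\Delta}
\newcommand{\Xs}{{\X^*}} \newcommand{\Us}{{\U^*}} \newcommand{\xs}{\x^*}
\newcommand{\xh}{\hat{\x}} \newcommand{\bh}{\hat{\b}} \newcommand{\Xh}{\hat{\X}}
\newcommand{\At}{\tilde{\A}}
\newcommand{\E}{\mathbb E} \newcommand{\FF}{\mathbb F} \newcommand{\ind}{\mathbf 1}
\newcommand{\SD}{\mathrm{SubsDist}_F} \newcommand{\dist}{\mathrm{Dist}}
\newcommand{\md}{\mathrm{MatDist}} \newcommand{\ph}{\mathrm{phase}}
\newcommand{\smax}{\sigma_{\max}} \newcommand{\smin}{\sigma_{\min}}
\newcommand{\di}{\delta_{\mathrm{init}}} \newcommand{\TPR}{T_{\mathrm{PR},t}}

\begin{document}

\title{A Short Proof of the Sample Complexity Guarantee\\ for Low Rank Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low Rank Phase Retrieval (LRPR) asks for an $n\times q$ matrix of rank $r$, given the magnitudes of $m$ Gaussian projections of each column. Nayer and Vaswani showed that, for incoherent right singular vectors, the AltMinLowRaP algorithm reaches accuracy $\epsilon$ from order $nr^2(r+\log(1/\epsilon))$ measurements, subject to a mild lower bound on the number per column. We give a short proof of this guarantee, initialization included, that treats real and complex measurements together and uses no earlier LRPR lemma. Expanding the least squares step about the current estimate removes the need to bound phase errors. What remains is the concentration of one Gram matrix and one elementary Gaussian expectation. The original statement needs four amendments, for instance to its contraction factor in the complex case. We show by example that it is false without each of them.
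\end{abstract}

\section{Introduction}
In phase retrieval (PR), a vector of length $n$ has to be found from the magnitudes of its inner products with known vectors. For Gaussian vectors, fast iterative methods succeed with a constant multiple of $n$ measurements \cite{twf,rwf,wald}. Far fewer measurements per signal suffice when many signals lie in one unknown low-dimensional subspace. This is the Low Rank PR (LRPR) setting of \cite{tsp,provable,main}. The purpose of this paper is to simplify the proof of the main LRPR guarantee, Theorem 2.1 of Nayer and Vaswani \cite{main}.

\subsection{The LRPR Problem and Notation}
\subsubsection{The problem}
Let $\FF$ be $\mathbb R$ or $\mathbb C$, and put $d=1$ or $d=2$ accordingly. The unknown $\Xs=[\xs_1,\dots,\xs_q]\in\FF^{n\times q}$ has rank $r<n$. We observe
\[
y_{ik}=|\a_{ik}^\top\xs_k|,\qquad i\in[m],\ k\in[q],
\]
where $^\top$ is the conjugate transpose and the $\a_{ik}$ are independent standard Gaussian vectors in $\FF^n$, normalized by $\E[\a\a^\top]=\I$. In matrix form, $\y_k=|\A_k^\top\xs_k|$. Let $\Xs=\Us\bm\Sigma^*{\V^*}^\top$ be the reduced SVD, with extreme singular values $\smax,\smin$ and condition number $\kappa=\smax/\smin$.

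\begin{assumption}[Right incoherence]\label{incoh}
Every row of $\V^*$ has norm at most $\mu\sqrt{r/q}$. In particular,
\begin{equation}\label{col}
\|\xs_k\|^2\le \mu^2r\smax^2/q\le\kappa^2\mu^2\|\Xs\|_F^2/q .
\end{equation}
\end{assumption}

\subsubsection{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put $\ph(z)=z/|z|$ and $\ph(0)=1$. Errors are measured by
\[
\dist(\x,\xh)=\min_{z\in\FF,\,|z|=1}\|z\x-\xh\|,\qquad
\md(\Xs,\Xh)^2=\sum_k\dist(\xs_k,\xh_k)^2 .
\]
For $n\times r$ matrices with orthonormal columns we use the symmetric distance $\SD(\U_1,\U_2)=\|(\I-\U_1\U_1^\top)\U_2\|_F$. Throughout, $\P=\I-\Us\Us^\top$, so that $\SD(\Us,\U)=\|\P\U\|_F$. The letters $C$ and $c$ stand for large and small positive numerical constants whose values may change from line to line.

\subsection{Contributions, Existing Work, and Related Problems}
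\subsubsection{Contributions}
The core of the proof is a two-sided description of one iteration (Lemma \ref{U_lem}): up to a small error, the subspace distance is multiplied by $1-1/d$. It follows from a first-order expansion of $|\cdot|$ and one concentration bound for Gram matrices. The same bound handles the initialization. Beyond textbook facts, we quote only the guarantees for the single-vector PR routines that the algorithm calls. These are quoted in \cite{main} as well.

As a by-product, the factor $\kappa^8$ in the sample size for initialization can be lowered to $\kappa^6$. The analysis also shows that the statement in \cite{main} is not correct verbatim; Sec.~\ref{amend} lists the repairs.

\subsubsection{Existing work}
LRPR originates in \cite{tsp}. Nayer, Narayanamurthy and Vaswani \cite{provable} introduced AltMinLowRaP and proved that order $nr^4\log(1/\epsilon)$ real measurements suffice. Building on their lemmas, \cite{main} reduced this to $nr^2(r+\log(1/\epsilon))$. The same order was later obtained for a gradient method, AltGDmin \cite{gdmin}. Vaswani \cite{simple} simplified the analysis of AltGDmin for linear measurements, and noted that for LRPR her argument would need order $nr^4$ measurements. We know of no earlier simplification of \cite{main}.

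From \cite{main} we keep the Frobenius subspace distance and the treatment of the coefficient update as a noisy PR problem. We bracket the random truncation level between two deterministic ones, as in \cite{twf,provable}. Splitting an update into mean and deviation, and then applying $\P$ to remove $\Xs$, follows \cite{simple}.

\subsubsection{Related problems}
For a single vector, alternating minimization with fresh samples was first analyzed in \cite{njs}. Zhang \cite[Lemma 3.1]{zhang} gives an exact formula for its expected update in the complex case. In the real case the expected update is known to converge quadratically; see \cite{cpt}. Lemma \ref{mean_lem} is a local form of these computations, with a direct proof. Appending the response to the design, so that one Gram matrix controls a least squares problem, is a standard device in sketching \cite{woodruff}.

\subsection{Organization}
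Sec.~\ref{sec_main} states the algorithm and the guarantee and compares them with \cite{main}. Sec.~\ref{sec_proof} states the lemmas and deduces the guarantee. Appendix \ref{app_lem} proves the lemmas. Appendix \ref{app_ex} contains the counterexamples and is not needed for the proof.

\section{The AltMinLowRaP Algorithm and Its Guarantee}\label{sec_main}

\subsection{The algorithm}
Algorithm \ref{alg} is AltMinLowRaP \cite{provable,main}. As in those papers, every update receives its own batch of measurements.

\begin{algorithm}[t]
\caption{AltMinLowRaP, with parameters $T$, $\TPR$, $\omega$}\label{alg}
\begin{algorithmic}[1]
\State From $m=m_0$ measurements per column, form
\[
\Y_U=\frac1{mq}\sum_{ik}y_{ik}^2\,\ind\{y_{ik}^2\le\hat\tau\}\,\a_{ik}\a_{ik}^\top,
\qquad \hat\tau=\frac{9\kappa^2\mu^2}{mq}\sum_{ik}y_{ik}^2 .
\]
\State $\hat r\gets\max\{j:\lambda_j(\Y_U)-\lambda_n(\Y_U)\ge\omega\}$; \ $\U^0\gets$ the $\hat r$ leading eigenvectors of $\Y_U$.
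\For{$t=0,\dots,T$}
\State\label{lineB} With $m_1$ fresh measurements per column, $\bh_k\gets\mathrm{PR}(\y_k,{\U^t}^\top\A_k,\TPR)$ and $\xh_k^t\gets\U^t\bh_k$. Stop if $t=T$.
\State\label{lineQR} Factor $[\bh_1,\dots,\bh_q]=\R_B\B$, where $\B=[\b_1,\dots,\b_q]$ has orthonormal rows.
\State With $m_1$ fresh measurements per column, $\hat{\U}\gets\arg\min_{\W}\sum_{ik}|y_{ik}\,\ph(\a_{ik}^\top\xh_k^t)-\a_{ik}^\top\W\b_k|^2$.
\State\label{lineU} $\U^{t+1}\gets$ the orthonormal factor in the QR decomposition of $\hat{\U}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The call $\mathrm{PR}(\y,\At,J)$ runs $J$ iterations of a single-vector solver with the $r\times m$ design $\At$. We use the solvers chosen in \cite{main}. For real data this is reshaped Wirtinger flow (RWF) \cite{rwf}, with a small enough constant step size. For complex data it is AltMin-TSI \cite{wald}, which starts from the leading eigenvector of $\frac1m\sum_iy_i^2\ind\{y_i^2\le9\|\y\|^2/m\}\tilde{\a}_i\tilde{\a}_i^\top$ and iterates
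\[
\Pi_{\y}(\z)=(\At^\top)^\dagger\big(\y\odot\ph(\At^\top\z)\big).
\]
Here $\dagger$ is the pseudoinverse and $\odot$ the entrywise product.

The published guarantees are as follows. There are numerical constants $\theta,\epsilon_0\in(0,1)$ such that, for fixed $\g\in\FF^r$, standard Gaussian $\At$ and $m\ge Cr$, each statement below holds with probability (w.p.) at least $1-Ce^{-cm}$.
\begin{itemize}
\item[(P1)] \cite[Theorem 2]{rwf}. Let $\FF=\mathbb R$ and $\y=|\At^\top\g|+\bm\nu$ with $\|\bm\nu\|\le c\sqrt m\|\g\|$. Then the RWF iterates obey $\dist(\g,\z_j)\le C(\|\bm\nu\|/\sqrt m+\theta^j\|\g\|)$ for all $j$.
\item[(P2)] \cite[Theorem 3.1]{wald}. Let $\FF=\mathbb C$ and $\y=|\At^\top\g|$. Then $\dist(\g,\Pi_{\y}(\z))\le\theta\,\dist(\g,\z)$ for all $\z$ with $\dist(\g,\z)\le\epsilon_0\|\g\|$.
\end{itemize}

\subsection{The guarantee}
\begin{theorem}[Real or complex Gaussian measurements]\label{thm}
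Let Assumption \ref{incoh} hold, let $0<\di\le c/\kappa$, and let $T\ge1$. Put $\gamma=0.2$ if $\FF=\mathbb R$ and $\gamma=0.6$ if $\FF=\mathbb C$. Run Algorithm \ref{alg} with $\TPR=\lceil C(\log(r/\di)+t)\rceil$ and $\omega=1.3\smin^2/(dq)$. Suppose that
\[
m_0q\ge C\frac{\kappa^4\mu^2nr^3}{\di^2},\qquad
m_1q\ge C\kappa^4\mu^2r\max(nr,\log T),\qquad
m_1\ge C\max(r,\log q,\log n,\log T).
\]
Then, w.p. at least $1-e^{-n}-n^{-10}$, we have $\hat r=r$ and
\[
\SD(\Us,\U^t)\le\gamma^t\di,\qquad \md(\Xs,\Xh^t)\le\gamma^t\di\,\smax\qquad(t=0,\dots,T).
\]
In particular, for $T=\lceil C\log(1/\epsilon)\rceil$ the final errors are at most $\epsilon$ and $\epsilon\smax$.
\end{theorem}

The choice $\di=c/\kappa^2$ gives Theorem 2.1 of \cite{main}, with its condition $m_0q\ge C\kappa^8\mu^2nr^3$, amended as described next. The choice $\di=c/\kappa$ needs only $m_0q\ge C\kappa^6\mu^2nr^3$. In both cases the running time is $O(mqnr\log^2(1/\epsilon))$ with $m=\max(m_0,m_1)$, under the accounting of Sec.~\ref{time}.

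\subsection{Discussion}
\subsubsection{Amendments to the original statement}\label{amend}
We have made two conventions explicit: $r<n$, which the rank test needs, and an additive constant in $\TPR$. Apart from these, Theorem \ref{thm} departs from \cite{main} in four places. Appendix \ref{app_ex} shows that the original fails in each.
\begin{enumerate}
\item[(i)] For complex data the threshold $\omega$ is halved, because the eigenvalue gap of $\Y_U$ is about half as large.
\item[(ii)] For complex data the factor $0.2$ becomes $0.6$. The true factor is close to $1/2$: the complex phase error has a first-order effect, which \cite[Lemma B.1]{main} omits.
\item[(iii)] $\md(\Xs,\Xh^t)/\smax$ is bounded by $\gamma^t\di$, not by $\SD(\Us,\U^t)$ itself. Up to a constant, this is also what \cite[Lemma 3.3]{main} provides.
\item[(iv)] The term $\log T\asymp\log\log(1/\epsilon)$ appears in the bound on $m_1$ as well as in the bound on $m_1q$. This adds nothing unless $\epsilon<e^{-nq}$.
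\end{enumerate}

\subsubsection{Why the proof is simpler}
In \cite{main} the least squares solution is compared with $\Xs\B^\top$. This produces a linear error term, a phase error term and a curvature term, each with its own concentration and covering argument. The phase term requires a moment bound for sign mismatches in the real case. In the complex case it is treated through the density of the argument of a noncentral Gaussian. The decomposition, the curvature bound, the sign mismatch bound and the whole initialization analysis are imported from \cite{provable}.

We compare the solution with the current estimate instead. The residual is then
\begin{equation}\label{rho}
\rho=\big(|\a^\top\x|-|\a^\top\xh|\big)\ph(\a^\top\xh),\qquad\text{so that}\quad|\rho|\le|\a^\top(\x-\xh)| .
\end{equation}
The true phase never appears. The triangle inequality in \eqref{rho} is all that concentration requires, and both sides of the normal equations are blocks of a single Gram matrix.

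\section{Proving Theorem \ref{thm}}\label{sec_proof}
The algorithm commutes with rescaling of $\Xs$. In this section and in Appendix \ref{app_lem} we therefore take $\smin=1$ and $\smax=\kappa$. In each lemma, $m$ is the number of measurements per column in the batch concerned.

\subsection{The lemmas}
The first lemma is the only concentration bound that we need to prove.

\begin{lemma}[Gram matrices]\label{gram}
Let $\bphi_{ik}\in\FF^N$, $i\in[m]$, $k\in[q]$, be independent random vectors. Suppose that
\[
\sum_k\E|\bphi_{ik}^\top\w|^{2\ell}\le\ell!\,K^{\ell-1}
\]
for all $i$, all unit vectors $\w$ and all integers $\ell\ge2$. If $0<\eta\le1$, $L\ge N$ and $m\ge CKL/\eta^2$, then w.p. at least $1-e^{-L}$ the matrix $\frac1m\sum_{ik}\bphi_{ik}\bphi_{ik}^\top$ is within $\eta$ of its mean in operator norm.
\end{lemma}

\begin{lemma}[The spectral matrix]\label{Y_lem}
There are a scalar $s$ and a diagonal matrix $\D$, with diagonal entries in $[1.7/d,\,2/d]$, for which the following holds. If $0<\eta\le1$, $L\ge n$ and $mq\ge C\kappa^4\mu^2r^2L/\eta^2$, then w.p. at least $1-3e^{-L}$,
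\[
\|q\Y_U-\Xs\D\Xs^\top-s\I\|\le\eta .
\]
\end{lemma}

We pass to eigenvectors by the simplest case of the Davis--Kahan theorem. Let $\M\succeq0$ have rank $r$ and nonzero eigenvalues at least $3/4$, and let $\Q$ project onto its kernel. Let $\Y$ be Hermitian, with $r$ leading eigenvectors $\U$. Then
\begin{equation}\label{dk}
\|\Y-\M-s\I\|\le\eta\le1/4\quad\Longrightarrow\quad\|\Q\U\|_F\le2\sqrt r\,\eta .
\end{equation}
Indeed, $(\Y-s\I)\U=\U\bm\Lambda$ with $\bm\Lambda\succeq\I/2$ by Weyl's inequality, and $\Q\U=\Q(\Y-\M-s\I)\U\bm\Lambda^{-1}$.

\begin{lemma}[Updating the coefficients]\label{B_lem}
There is a numerical constant $C_1\ge1$ with the following property. Fix $\U$ and $0<\delta\le c$ with $\SD(\Us,\U)\le\delta$. Run line \ref{lineB} with $m\ge Cr$ and at least $C\log(r/\delta)$ solver iterations. Then, w.p. at least $1-Cqe^{-cm}$,
\begin{equation}\label{Bbnd}
\dist(\xs_k,\xh_k)\le C_1\delta\|\xs_k\|\ \text{ for all }k,\qquad \md(\Xs,\Xh)\le C_1\kappa\delta .
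\end{equation}
\end{lemma}

\begin{lemma}[The mean residual]\label{mean_lem}
Fix $\x\ne\bm0$ with $\P\x=\bm0$. Fix $\xh$ such that $\xh^\top\x\ge0$ and such that $\h=\x-\xh$ has norm at most $\|\x\|/2$. For standard Gaussian $\a$ and $\rho$ as in \eqref{rho}, the vector $\f=\E[\rho\a]$ satisfies
\[
\|\f\|\le\|\h\|,\qquad\|\P(\f-\h/d)\|\le8\|\h\|^2/\|\x\| .
\]
\end{lemma}

\begin{lemma}[Updating the subspace]\label{U_lem}
Let $0<\delta\le c/\kappa$. Fix $\U$ and $\Xh=\U[\bh_1,\dots,\bh_q]$ satisfying $\SD(\Us,\U)\le\delta$ and \eqref{Bbnd}. If $L\ge nr+1$ and $mq\ge C\kappa^4\mu^2rL$, then w.p. at least $1-e^{-L}$ the output $\U^+$ of lines \ref{lineQR}--\ref{lineU} satisfies
\[
\big|\,\SD(\Us,\U^+)-(1-1/d)\,\SD(\Us,\U)\,\big|\le0.1\,\delta .
\]
\end{lemma}

\subsubsection*{Idea of the proofs}
By Lemma \ref{gram}, the least squares step behaves like its population version. That version adds to each $\xh_k$ the mean residual $\f_k$ and fits the result using the rows of $\B$. Since $\P\xs_k=\bm0$, Lemma \ref{mean_lem} says that $\P(\xh_k+\f_k)=(1-1/d)\P\xh_k$ up to a second-order error. The factor is the same for every column, so it passes to the subspace. Appendix \ref{app_lem} gives the full proofs.

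\subsection{Proof of Theorem \ref{thm}}
Put $\delta_t=\gamma^t\di/C_1$. Since $C_1\ge1$ and $C_1\kappa\delta_t=\gamma^t\di\smax$, the next two claims prove the theorem.

\begin{claim}
W.p. at least $1-e^{-n}$, we have $\hat r=r$ and $\SD(\Us,\U^0)\le\delta_0$.
\end{claim}
\begin{proof}
The bound on $m_0$ lets us apply Lemma \ref{Y_lem} with $L=n+2$ and $\eta=\delta_0/(2\sqrt r)\le0.1$. The matrix $\Xs\D\Xs^\top$ has the same range as $\Us$, and its nonzero eigenvalues are at least $1.7/d$. By Weyl's inequality, the eigenvalues of $q\Y_U$ satisfy
\[
\lambda_r-\lambda_n\ \ge\ 1.7/d-0.2\ \ge\ 1.3/d\ >\ 0.2\ \ge\ \lambda_{r+1}-\lambda_n .
\]
Hence $\hat r=r$, and \eqref{dk} gives $\|\P\U^0\|_F\le\delta_0$.
\end{proof}

\begin{claim}
Given such a $\U^0$, w.p. at least $1-n^{-10}$ the following hold for all $t\le T$: $\SD(\Us,\U^t)\le\delta_t$, and $\Xh^t$ satisfies \eqref{Bbnd} with $\delta=\delta_t$.
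\end{claim}
\begin{proof}
Each batch is fresh, so the lemmas apply conditionally on the past. Suppose $\SD(\Us,\U^t)\le\delta_t$. Since $\TPR\ge C\log(r/\delta_t)$, Lemma \ref{B_lem} gives \eqref{Bbnd}. Lemma \ref{U_lem} with $L=11nr+\log(2T)$ then gives
\[
\SD(\Us,\U^{t+1})\le(1.1-1/d)\,\delta_t\le\delta_{t+1}.
\]
By the bounds on $m_1$, the failure probabilities add up to at most $C(T+1)qe^{-cm_1}+Te^{-L}\le n^{-10}$.
\end{proof}

\subsection{Running time}\label{time}
We treat $\kappa$ and $\di$ as constants and solve linear algebra subproblems iteratively, to a precision polynomial in $\epsilon$. By the usual convention, the partial eigendecomposition of $\Y_U$ is charged $O(\log(1/\epsilon))$ products with an $n\times r$ block, each costing $O(m_0qnr)$.

In one outer iteration, the products $\U^\top\A_k$, the solver set-up and the QR decompositions cost $O(m_1qnr)$. The solver iterations cost $O(m_1qr\log(r/\epsilon))$. The operator $\mathcal M$ of the normal equations is within $1/2$ of the identity, by \eqref{blocks} below. Its Neumann series therefore solves the least squares problem in $O(\log(1/\epsilon))$ steps of cost $O(m_1qnr)$. Summing over $O(\log(1/\epsilon))$ outer iterations gives $O(mqnr\log^2(1/\epsilon))$.

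\section{Conclusions}
Given its single-vector subroutine, the noise-free guarantee for AltMinLowRaP follows from one concentration bound and a first-order expansion of the modulus. The argument also identifies the local contraction factor, $1-1/d$, which separates real from complex measurements. We have not addressed the noisy extension in \cite{main}, or whether the powers of $r$ can be lowered.

\appendices

\section{Proofs of the Lemmas}\label{app_lem}
A standard Gaussian scalar over either field has $2\ell$-th absolute moment at most $2^\ell\ell!$. By H\"older's inequality, for fixed vectors $\z_j$,
\begin{equation}\label{mom}
\E\prod_{j=1}^\ell|\a^\top\z_j|^2\le2^\ell\ell!\prod_{j=1}^\ell\|\z_j\|^2 .
\end{equation}
A zero column of $\Xs$ gives $\y_k=\bm0$ and $\bh_k=\bm0$. It contributes nothing to any sum below, so we ignore such columns.

\subsection{Proof of Lemma \ref{gram}}
Bernstein's inequality \cite[Theorem 2.10]{blm} states that independent real variables $Z_j$ with $\sum_j\E|Z_j|^\ell\le\ell!\,vK^{\ell-2}$ for all $\ell\ge2$ satisfy
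\[
\Pr\Big\{\Big|\sum_j(Z_j-\E Z_j)\Big|>2\sqrt{vu}+Ku\Big\}\le2e^{-u}\qquad(u>0).
\]
Apply it to the variables $|\bphi_{ik}^\top\w|^2$, with $v=mK$ and $u=7L$. Except w.p. $2e^{-7L}$, the quadratic form of the centered matrix at $\w$ is at most $2\sqrt{7KL/m}+7KL/m\le\eta/2$ in absolute value.

The unit sphere of $\FF^N$ has a $1/4$-net of at most $9^{2N}$ points. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on this net \cite[Secs. 4.2 and 4.4]{versh}. A union bound finishes the proof, since $2\cdot9^{2N}e^{-7L}\le e^{-L}$. \qed

\subsection{Proof of Lemma \ref{Y_lem}}
Let $\Y(\tau)=\frac1m\sum_{ik}y_{ik}^2\ind\{y_{ik}^2\le\tau\}\a_{ik}\a_{ik}^\top$. This matrix increases with $\tau$ in the semidefinite order, and $q\Y_U=\Y(\hat\tau)$. Put
\[
S=\|\Xs\|_F^2\in[1,\kappa^2r],\qquad\tau_0=9\kappa^2\mu^2S/q,\qquad\eta'=c\eta,\qquad\tau_\pm=(1\pm\eta'/S)\tau_0 .
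\]

\subsubsection{The mean}
Let $\xi$ be the squared modulus of a standard Gaussian scalar, and let $\alpha_j(u)=\E[\xi^j\ind\{\xi\le u\}]$ for $j=1,2$. Splitting $\a_{ik}$ into its components along and orthogonal to $\xs_k$ gives
\[
\E\Y(\tau)=\sum_k\Big[(\alpha_2-\alpha_1)(u_k)\,\xs_k{\xs_k}^\top+\alpha_1(u_k)\|\xs_k\|^2\I\Big],\qquad u_k=\tau/\|\xs_k\|^2 .
\]
For $\tau=\tau_0$, \eqref{col} gives $u_k\ge9$. On $[9,\infty)$ the function $\alpha_2-\alpha_1$ increases to $\mathrm{Var}(\xi)=2/d$. Its value at $9$ is $1.702\ldots$ in the real case and $1-91e^{-9}=0.988\ldots$ in the complex case. So $\E\Y(\tau_0)=\Xs\D\Xs^\top+s\I$, with $\D$ as claimed.

The functions $u\alpha_j'(u)$ equal $u^{j+1}$ times the density of $\xi$, and so are bounded. Hence
\begin{equation}\label{lip}
\|\E\Y(\tau_+)-\E\Y(\tau_-)\|\le CS\log(\tau_+/\tau_-)\le C\eta' .
\end{equation}

\subsubsection{Concentration}
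By \eqref{col}, each of $\tau_+$, $\max_k\|\xs_k\|^2$ and $\sum_k\|\xs_k\|^4$ is at most $C\kappa^4\mu^2r^2/q$. For $\bphi_{ik}=y_{ik}\ind\{y_{ik}^2\le\tau_\pm\}\a_{ik}$ and unit $\w$, \eqref{mom} gives
\[
\E|\bphi_{ik}^\top\w|^{2\ell}\le\tau_+^{\ell-2}\,\E\big[y_{ik}^4|\a_{ik}^\top\w|^{2\ell}\big]\le C^\ell\ell!\,\tau_+^{\ell-2}\|\xs_k\|^4 .
\]
Likewise $\E y_{ik}^{2\ell}\le2^\ell\ell!\|\xs_k\|^{2\ell}$. Thus Lemma \ref{gram} applies, with $K=C\kappa^4\mu^2r^2/q$, to both families $\bphi_{ik}$ and to the scalars $y_{ik}$. W.p. at least $1-3e^{-L}$,
\[
\|\Y(\tau_\pm)-\E\Y(\tau_\pm)\|\le\eta',\qquad\Big|\frac1m\sum_{ik}y_{ik}^2-S\Big|\le\eta' .
\]
The last inequality says that $\tau_-\le\hat\tau\le\tau_+$. Therefore both $q\Y_U$ and $\E\Y(\tau_0)$ lie between $\E\Y(\tau_-)-\eta'\I$ and $\E\Y(\tau_+)+\eta'\I$. By \eqref{lip} they differ in norm by at most $C\eta'\le\eta$. \qed

\subsection{Proof of Lemma \ref{B_lem}}
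Consider one column $\x$, rescaled to have norm $1$. Write $\x=\U\g+\p$ with $\g=\U^\top\x$, so that $\|\p\|\le\delta$. The solver receives $\At=\U^\top\A$ and $\y=|\A^\top\x|$. These involve $\A$ only through its projection onto an $(r+1)$-dimensional space containing $\x$ and the range of $\U$. We may therefore take $n=r+1$.

Lemma \ref{gram}, with $K=4$ and $L=cm$, gives $\|\A\A^\top/m-\I\|\le1/2$. Then $\bm\nu=\y-|\At^\top\g|$ and $\At$ satisfy
\begin{equation}\label{noise}
\|\bm\nu\|\le\|\A^\top\p\|\le\sqrt{2m}\,\|\p\|,\qquad\|(\At^\top)^\dagger\|\le\sqrt{2/m}.
\end{equation}
We claim that, w.p. at least $1-Ce^{-cm}$, the output after $J\ge1$ iterations obeys
\begin{equation}\label{solver}
\dist(\g,\bh)\le C(\|\p\|+\theta^J).
\end{equation}
For RWF this is (P1).

For AltMin-TSI, the starting matrix is $\U^\top\Y_U\U$, where $\Y_U$ is the matrix of Algorithm \ref{alg} for the single column $\x$, with $q=r=\kappa=\mu=1$. By Lemma \ref{Y_lem} with $L=cm$, it is within $\epsilon_0/4$ of $D\g\g^\top+s\I$ for a scalar $D\ge0.85$. By \eqref{dk}, the sine of the angle between its leading eigenvector and $\g$ is at most $\epsilon_0/2$. The map $\Pi_{\y}$ ignores the length of its argument, so we may assume that $\dist(\g,\z_0)\le\epsilon_0\|\g\|$. By \eqref{noise}, $\Pi_{\y}$ differs everywhere from the noise-free map by at most $2\|\p\|$. Thus (P2) gives
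\[
\dist(\g,\z_{j+1})\le\theta\,\dist(\g,\z_j)+2\|\p\|
\]
whenever $\dist(\g,\z_j)\le\epsilon_0\|\g\|$. That condition persists because $2\|\p\|\le(1-\theta)\epsilon_0\|\g\|$ for $\delta\le c$. Summing the recursion proves \eqref{solver}.

Now use $\theta^J\le\delta/\sqrt r$, undo the rescaling, and take a union bound over the columns. With $\p_k=(\I-\U\U^\top)\xs_k$, we obtain
\[
\dist(\xs_k,\xh_k)\le C\big(\|\p_k\|+\delta\|\xs_k\|/\sqrt r\big)\quad\text{for all }k.
\]
Both parts of \eqref{Bbnd} follow, since $\|\p_k\|\le\delta\|\xs_k\|$, $\sum_k\|\p_k\|^2\le\kappa^2\delta^2$ and $\sum_k\|\xs_k\|^2\le\kappa^2r$. \qed

\subsection{Proof of Lemma \ref{mean_lem}}
For unit $\w$, \eqref{rho} gives $|\w^\top\f|\le\E[|\a^\top\w||\a^\top\h|]\le\|\h\|$. This is the first bound.

Put $\uu=\xh/\|\xh\|$ and $\Q=\I-\uu\uu^\top$. Write $\x=\beta\uu+\vv$, where $\vv=\Q\x=\Q\h$. By hypothesis $\beta$ is real and $\beta\ge\frac{\sqrt3}2\|\x\|$. Multiplying $\a$ by the estimated phase gives
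\[
\ph(\a^\top\uu)\,\a=R\uu+\z,
\]
where $R=|\a^\top\uu|$, and $\z$ is standard Gaussian on $\uu^\perp$ and independent of $R$. With $\zeta=\z^\top\vv$ we have
\[
\rho\a=\big(|\beta R+\zeta|-\|\xh\|R\big)(R\uu+\z).
\]
Define $\psi\ge0$ by $|\beta R+\zeta|=\beta R+\mathrm{Re}\,\zeta+\psi$. Since $\E[R\z]=\bm0$ and $\E[\z\,\mathrm{Re}\,\zeta]=\vv/d$,
\[
\Q(\f-\h/d)=\E[\psi\z].
\]
Over both fields, $\E[\psi\mid\z]\le2|\zeta|^2/\beta$:
\begin{itemize}
\item If $\FF=\mathbb R$, then $\psi\le2|\zeta|\,\ind\{R\le|\zeta|/\beta\}$, and the density of $R$ is at most $1$.
\item If $\FF=\mathbb C$, then $2\beta R\,|\beta R+\zeta|\le\beta^2R^2+|\beta R+\zeta|^2$ gives $\psi\le|\zeta|^2/(2\beta R)$, and $\E[1/R]=\sqrt\pi$.
\end{itemize}
By Cauchy--Schwarz and $\E|\zeta|^4\le3\|\vv\|^4$, it follows that $\|\E[\psi\z]\|\le2\sqrt3\|\vv\|^2/\beta\le4\|\h\|^2/\|\x\|$.

The component of $\f-\h/d$ along $\uu$ has length at most $2\|\h\|$. Since $\|\P\uu\|=\|\P\h\|/\|\xh\|\le2\|\h\|/\|\x\|$, its image under $\P$ has length at most $4\|\h\|^2/\|\x\|$. Adding the two contributions proves the second bound. \qed

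\subsection{Proof of Lemma \ref{U_lem}}
Multiply each $\xs_k$ by a unimodular scalar so that $\xh_k^\top\xs_k\ge0$. This leaves the measurements, the column span, the singular values and \eqref{col} unchanged. Put $\HH=\Xs-\Xh$, with columns $\h_k$, and $\bar\delta=C_1\kappa\delta$. Choose $c$ so that $C_1\bar\delta\le1/4000$. By \eqref{Bbnd},
\[
\|\h_k\|\le C_1\delta\|\xs_k\|\le\bar\delta\|\xs_k\|,\qquad\|\HH\|_F\le\bar\delta .
\]
Since $\Xh=\U\R_B\B$, we have $\sigma_{\min}(\R_B)=\sigma_r(\Xh)\ge1-\bar\delta\ge1/2$. Consequently $\|\b_k\|\le2\|\xh_k\|\le4\|\xs_k\|$.

Let $\rho_{ik}$ be the residual \eqref{rho} for $\a_{ik},\xs_k,\xh_k$. Write the least squares solution as $\hat{\U}=\U\R_B+\Del$. Then $\Del$ minimizes $\sum_{ik}|\rho_{ik}-\a_{ik}^\top\Del\b_k|^2$, so $\mathcal M(\Del)=\G$, where
\[
\mathcal M(\W)=\frac1m\sum_{ik}\a_{ik}\a_{ik}^\top\W\b_k\b_k^\top,\qquad
\G=\frac1m\sum_{ik}\rho_{ik}\a_{ik}\b_k^\top .
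\]
The mean of $\mathcal M$ is the identity, because $\B\B^\top=\I$. The mean of $\G$ is $\F\B^\top$, where $\F$ has columns $\f_k=\E[\rho_{ik}\a_{ik}]$. By Lemma \ref{mean_lem},
\begin{equation}\label{Fb}
\|\F\|_F\le\bar\delta,\qquad\|\P(\F-\HH/d)\|_F\le8C_1\delta\bar\delta\le0.002\,\delta .
\end{equation}

\subsubsection{Concentration}
Take $\bphi_{ik}=(\a_{ik}\b_k^\top,\ \overline{\rho_{ik}}/\bar\delta)$, viewed as a vector in $\FF^{nr+1}$. The Gram matrix of these vectors contains $\mathcal M$ and $\G/\bar\delta$ as blocks. For a unit vector $\w=(\W,w)$, \eqref{rho} gives
\[
|\bphi_{ik}^\top\w|\le|\a_{ik}^\top\W\b_k|+|\a_{ik}^\top\h_k|/\bar\delta .
\]
Put $s_k=\|\W\b_k\|+\|\h_k\|/\bar\delta$. By \eqref{mom} and Minkowski's inequality, $\E|\bphi_{ik}^\top\w|^{2\ell}\le2^\ell\ell!\,s_k^{2\ell}$. Moreover,
\[
\sum_ks_k^2\le4,\qquad s_k^2\le25\|\xs_k\|^2\le25\kappa^2\mu^2r/q .
\]
So Lemma \ref{gram} applies with $K=C\kappa^2\mu^2r/q$ and $\eta=0.001/(C_1\kappa)$. W.p. at least $1-e^{-L}$,
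\begin{equation}\label{blocks}
\|\mathcal M-\mathrm{Id}\|\le\eta,\qquad\|\G-\F\B^\top\|_F\le\eta\bar\delta .
\end{equation}

\subsubsection{The new subspace}
By \eqref{Fb} and \eqref{blocks}, $\|\Del\|_F\le\frac{1+\eta}{1-\eta}\bar\delta\le2\bar\delta$. Hence
\[
\|\Del-\F\B^\top\|_F\le\|\Del-\mathcal M(\Del)\|_F+\|\G-\F\B^\top\|_F\le3\eta\bar\delta=0.003\,\delta .
\]
Since $\P\Xs=\bm0$, we have $\P\HH\B^\top=-\P\U\R_B$. Together with \eqref{Fb}, this gives $\|\P\Del+\P\U\R_B/d\|_F\le0.005\,\delta$. The matrix $\V=\hat{\U}\R_B^{-1}=\U+\Del\R_B^{-1}$ therefore satisfies
\[
\|\P\V-(1-1/d)\P\U\|_F\le0.01\,\delta,\qquad\|\V-\U\|\le4\bar\delta\le0.01 .
\]
By the second bound, $\V=\U^+\R$ for a square matrix $\R$ with singular values in $[0.99,1.01]$. So $\|\P\U^+\|_F$ differs from $\|\P\V\|_F$ by at most $0.02\|\P\V\|_F\le0.02\,\delta$. The first bound now proves the lemma. \qed

\section{Why the Amendments Are Needed}\label{app_ex}
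We refute the unamended statement in each of the four places listed in Sec.~\ref{amend}, however large its constants $C$ are taken. Let $n=3$, so that the permitted failure probability is below $0.06$.

In (i)--(iii), $r=q=1$ and $\Xs=\x$ is a unit vector. Given the numbers $\a_i^\top\x$, the vector $\P\Y_U\x$ is almost surely a nondegenerate Gaussian on $\x^\perp$. So $\x$ is almost surely not an eigenvector of $\Y_U$, and $\SD(\Us,\U^0)>0$ whenever $\hat r=1$.

\emph{(i) The complex threshold.} Let $m_0\to\infty$. Lemma \ref{Y_lem} with $\eta=0.1$ gives $\lambda_1(\Y_U)-\lambda_n(\Y_U)\le1.2$ with probability tending to $1$. No index then passes the rank test with $\omega=1.3$.

\emph{(ii) The complex rate.} Use the corrected threshold. When $r=q=1$, the span of $\U^{t+1}$ does not depend on the nonzero scalar returned by the solver. We may therefore apply Lemma \ref{U_lem} with $\bh={\U^t}^\top\x$ and $\delta=\SD(\Us,\U^t)$. Under the sample bounds of Theorem \ref{thm}, w.p. at least $0.9$,
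\[
\SD(\Us,\U^T)\ge0.4^T\,\SD(\Us,\U^0).
\]
The last factor is positive, and for fixed $m_0$ its law does not depend on $T$. So for large $T$ the left side exceeds $0.2^T$ w.p. at least $1/2$.

\emph{(iii) The bound on $\md$.} Take real data, condition on a successful initialization, and put $g={\U^0}^\top\x\ne0$. If $\hat b$ is the solver output at $t=0$, then
\[
\md(\Xs,\Xh^0)^2=\SD(\Us,\U^0)^2+(|\hat b|-|g|)^2 .
\]
The original inequality thus forces $|\hat b|=|g|$. Given ${\U^0}^\top\A$, the vector $\y$ has a density, because $\x$ is not in the range of $\U^0$. The RWF output is positively homogeneous of degree one in $\y$, so each ray contains at most one $\y$ with $|\hat b|=|g|$. This event has probability zero.

\emph{(iv) The term $\log T$.} Take real data, $r=2$ and $q$ even. Let the columns alternate between two orthonormal vectors, so that $\kappa=\mu=1$. For a constant $s>0$, let $E_t$ be the event that all vectors used for column $1$ in line \ref{lineB} of iteration $t$ satisfy
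\[
\|\a_i\|\le s,\qquad|\a_i^\top\xs_1|\le\|\tilde{\a}_i\|/4,\qquad\text{where }\tilde{\a}_i={\U^t}^\top\a_i .
\]
These conditions hold on the ball of radius $s/10$ about $s\w/2$, where $\w$ is a unit vector in the range of $\U^t$ orthogonal to $\xs_1$. So, given the past, $E_t$ has probability at least $e^{-C'm_1}$, with $C'$ depending only on $s$.

RWF starts from a vector of length $r\sum_iy_i/\sum_i\|\tilde{\a}_i\|_1$. With step size $\alpha$, it repeatedly subtracts from $\z$ the vector
\[
\frac{\alpha}{m_1}\sum_i\big(|\tilde{\a}_i^\top\z|-y_i\big)\,\mathrm{sign}(\tilde{\a}_i^\top\z)\,\tilde{\a}_i .
\]
On $E_t$ the initial length is at most $1/2$, and each step has length at most $\alpha s^2\dist(\xs_1,\U^t\z)$. Since $\TPR=O(t+1)$, a small enough constant $s$ gives
\[
\dist(\xs_1,\xh_1^t)\ge\tfrac12(1-\alpha s^2)^{\TPR}\ge0.5^t/4 .
\]
For fixed $q$ and large $T$, the original hypotheses allow $m_1=\lceil C(\log T)/q\rceil$. Fix $q$ so large that $e^{-C'm_1}\ge T^{-1/2}$ for all large $T$. Then, with probability tending to $1$, some $E_t$ with $T/2\le t\le T$ occurs. At that iteration, $\md(\Xs,\Xh^t)\ge0.5^t/4>0.2^t\smax$.

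\end{document}
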